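# Runtime Assurance without a Recovery Policy: The Exact Limits of Dual Frequency–Cost Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-Aware Adaptive Conformal Inference (Wu, Pan, Ong and Xue, 2026) bounds both the frequency and the average cost of constraint violations. It assumes that a violation-free recovery action is available on demand. We determine how much of this dual guarantee survives without one. In our model, a randomized supervisor chooses among $K\ge2$ controllers and observes only the cost it incurs, which lies in $[0,1]$. It knows only that some controller, evaluated along the visited states, meets a frequency budget $\alpha$ and a cost budget $D$, where $0<D<\alpha<1$.

In the long run the answer is discontinuous. The bounds $(\alpha+\varepsilon,D+\varepsilon)$ are achievable for every $\varepsilon>0$. If the frequency bound must be exactly $\alpha$, the best cost bound jumps to $\min\{\alpha,KD\}$. If the cost bound must be exactly $D$, the best frequency bound jumps to $\min\{1,K\alpha\}$. These losses occur on plants where every controller meets both budgets. For finite-time guarantees with an unknown horizon, we also find the exact frontier. It consists of a hyperbolic arc and a line segment, and it does not depend on $K$.

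## 1 Introduction

A system operating under unknown, changing dynamics may be unable to avoid every constraint violation. A practical specification then limits how often violations occur and how much harm they do. Wu, Pan, Ong and Xue [1] meet such a specification by adding the violation cost to the update of Adaptive Conformal Inference (ACI). They prove long-run bounds on both quantities, along with finite-time versions.

Their analysis assumes that the control problem remains feasible under the worst-case prediction error. This supplies an action that cannot cause a violation. Yet risk budgets are most useful when no such action exists. A natural weaker assumption is that the budgets themselves are feasible: some available controller meets them, although we do not know which. With one budget this suffices, because a no-regret algorithm matches the best controller. With two budgets, the supervisor may have to choose between frequent mild violations and rare severe ones before it knows which budget will be scarce.

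We determine exactly how far the guarantees of [1] extend under this weaker assumption, for $K\ge2$ controllers and all budgets $0<D<\alpha<1$. Our contributions are the following.

- **The Price of an Exact Budget:** Suppose a supervisor keeps the long-run frequency at most $\alpha$ whenever some controller meets both budgets. We construct a plant on which all controllers meet both budgets, but the supervisor's expected long-run cost is at least $\min\{\alpha,KD\}$ minus any prescribed tolerance. Keeping the cost at most $D$ likewise forces frequency $\min\{1,K\alpha\}$, up to any tolerance.
- **The Exact Long-Run Region:** Both lower bounds are attained, and both disappear once each budget is given any positive slack. The set of achievable long-run guarantees is therefore not closed.
- **The Exact Finite-Time Frontier:** For supervisors that do not know the horizon, we characterize the guarantees whose error vanishes uniformly over plants. A closed-form rule attains the frontier. At the same cost bound, its excess frequency is less than a quarter of that certified by minimizing regret on a single boosted loss.

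**Related Work:** ACI [2] and its extensions to general risks [3, 4] rely on a conservative decision that brings the loss down. Yeh et al. [5] add a decision cost while assuming an always-safe decision. They show that risk control is incompatible with sublinear regret against comparators that are safe only on average. Impossibility results of this type go back to Mannor, Tsitsiklis and Yu [6].

The closest work is by Blum and Shao [7]. At a fixed horizon, they show that no learner can both match the best expert on a primary loss and match the worst expert on a secondary loss. They also study oracles that put experts to sleep, and find an additive term linear in $K$ in that setting. Fixed-horizon obstructions do not settle the long-run problem: our results show that they vanish in the long run under any slack. Mannor, Perchet and Stoltz [8] give general families of achievable targets for vector losses. Kesselheim and Singla [9] determine the competitive ratio for vector costs up to constant factors, which leaves the two-budget trade-off undetermined.

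Our finite-time lower bound optimizes the two-phase pattern of [6, 7]. In the limit $D/\alpha\to0$ with $\alpha\le1/2$, the balanced point of our frontier inflates both budgets by $3/2$. The same constant appears in fractional scheduling on two machines, where costs are seen in advance [10].

Our algorithms use importance weighting [11], cyclic switching [12], regret matching [13, 14] and sleeping experts [15]. The long-run lower bound borrows its bookkeeping from priority arguments in computability theory [16]. To our knowledge, both exact regions are new.

**Notations:** $[K]=\{1,\dots,K\}$; $\mathbb I(\cdot)$ is the indicator function; $y^+$ is the coordinatewise positive part; $\|\cdot\|$ is the Euclidean norm; $|y|$ is the sum of the coordinates of a nonnegative vector. Inequalities between vectors are coordinatewise.

## 2 Preliminaries

This section states the supervisory problem and relates it to Cost-Aware ACI.

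### 2.1 Problem Formulation

**System Dynamics.** The plant $x_k=f_k(x_{k-1},u_{k-1})$ is deterministic, unknown and time-varying. A state is admissible if $h(x)\ge0$. The cost $c(x)\in[0,1]$ is positive exactly when $h(x)<0$.

**Online Control Protocol.** At step $k\ge1$, each of $K\ge2$ candidate controllers proposes an input based on the history. Let $c_k(i)$ be the cost of the state that candidate $i$'s input would produce, and let $v_k(i)=\mathbb I(c_k(i)>0)$. The supervisor selects $I_k\in[K]$, possibly at random, applies that input, and observes $c_k(I_k)$.

An *environment* is any rule that determines $c_k\in[0,1]^K$ from $I_1,\dots,I_{k-1}$. It is *oblivious* if the whole sequence $(c_k)$ is fixed in advance. Our upper bounds hold in every environment. Our lower bounds use oblivious environments, and they hold even if the entire vector $c_k$ is revealed after step $k$.

**Control Objectives.** The supervisor's violation frequency and average cost are
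$$V_T=\frac1T\sum_{k=1}^Tv_k(I_k),\qquad J_T=\frac1T\sum_{k=1}^Tc_k(I_k).$$
Define $V_T(i)$ and $J_T(i)$ by replacing $I_k$ with $i$. Dropping the subscript $T$ denotes the limit superior as $T\to\infty$.

Fix budgets $0<D<\alpha<1$. A cost budget $D\ge\alpha$ would be redundant, since $J_T\le V_T$. Candidate $i$ is *compliant* if $V(i)\le\alpha$ and $J(i)\le D$. We consider two kinds of guarantee.

- A pair $(\bar V,\bar J)$ is **long-run achievable** if some supervisor has the following property almost surely in every environment: if a compliant candidate exists, then $V\le\bar V$ and $J\le\bar J$.
- A pair $(\bar V,\bar J)$ is **finite-time achievable** if there are a supervisor and a sequence $\eta_T\to0$ such that, for every environment and every $T$, the following holds with probability at least $1-\eta_T$: if some $i$ has $V_T(i)\le\alpha$ and $J_T(i)\le D$, then $V_T\le\bar V+\eta_T$ and $J_T\le\bar J+\eta_T$. The supervisor is not told $T$.

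The first notion corresponds to Theorems 1 and 2 of [1], and the second to Corollary 1 of [1].

We restrict attention to $(\bar V,\bar J)\in[\alpha,1]\times[D,\alpha]$. Smaller targets fail when all candidates are identical and spend both budgets. Larger targets add nothing, because $(\alpha,\alpha)$ will turn out to be achievable in both senses.

### 2.2 Cost-Aware ACI and Its Recovery Assumption

The method of [1] predicts the next value of $h$ by a surrogate $\hat h(x,u)$ whose residuals are at most $M$. It minimizes a task cost subject to $\hat h(x,u)\ge\hat Q$. The margin $\hat Q$ adapts to the boosted loss $e_k(1+\beta c(x_k))$, where $e_k$ indicates that the residual exceeded the margin. The resulting guarantees are $V\le\alpha$ and $J\le\alpha/\beta$.

When too much loss has accumulated, the margin is set to $M$. Assumption 4 of [1] requires the constraint to remain feasible at this margin. Such a step is free of violations, since $h\ge\hat h-M\ge0$. We replace this known, zero-cost option by an unknown compliant candidate.

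**Realizing the lower bounds.** Every oblivious environment arises in the setting of [1] once Assumption 4 is removed. Take $x\in[-1,1]$, $u\in[0,1]$, $h(x)=x$, $c(x)=(-x)^+$, $\hat h(x,u)=u$, and one-step task cost $u$. Candidate $i$ uses the fixed margin $i/K$, so it proposes $u=i/K$. Let $f_k(x,u)\in[-1,0]$ be independent of $x$ and piecewise linear in $u$, with
$$f_k(x,i/K)=-c_k(i).$$
Residuals are at most $2$, and every candidate's margin is feasible. Because this plant has no memory, $V(i)$ and $J(i)$ are also what candidate $i$ would incur if it ran alone.

## 3 Supervisory Control under Two Budgets

This section gives three selection rules, which share one estimation scheme.

### 3.1 Estimating Unobserved Costs

At step $k$, a rule outputs a distribution $p_k$ on $[K]$. The supervisor draws $I_k$ from
$$q_k(i)=(1-k^{-1/3})\,p_k(i)+k^{-1/3}/K.$$
For $g\in\{v,c\}$ it forms the estimate $\hat g_k(i)=g_k(i)\,\mathbb I(I_k=i)/q_k(i)$. These estimates satisfy
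$$0\le\hat c_k(i)\le\hat v_k(i)\le B_k:=Kk^{1/3}.\tag{1}$$

### 3.2 Rules for Long-Run Assurance

**Rule A (slack in both budgets).** Fix $\bar V>\alpha$ and $\bar J>D$. Keep a current index $i$, and let $p_k$ be the point mass at $i$. After step $k$, move cyclically to the next index if
$$\frac1k\sum_{t\le k}\hat v_t(i)>\bar V\qquad\text{or}\qquad\frac1k\sum_{t\le k}\hat c_t(i)>\bar J.$$

The next rule keeps one budget exactly. We call the corresponding loss $g$ *primary*, with budget $a$, and the other loss $w$ *secondary*, with budget $b$. Thus
$$(g,a;\,w,b)=(v,\alpha;\,c,D)\qquad\text{or}\qquad(g,a;\,w,b)=(c,D;\,v,\alpha).$$

**Rule B (one exact budget).** Start with $H_0=R_0=0\in\mathbb R^K$. At step $k$:

1. Set $\sigma_k(i)=\min\{1,H_{k-1}(i)^+/k^{5/6}\}$. Put each $i$ in the awake set $A_k$ independently with probability $1-\sigma_k(i)$.
2. Let $p_k(i)$ be proportional to $\mathbb I(i\in A_k)R_{k-1}(i)^+$. If all these weights vanish, use the uniform distribution on $A_k$, or on $[K]$ if $A_k$ is empty.
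3. After forming the estimates, update
$$\begin{aligned}H_k(i)&=H_{k-1}(i)+(1-\sigma_k(i))\,\hat w_k(i)-b,\\ R_k(i)&=R_{k-1}(i)+\mathbb I(i\in A_k)\big(\langle p_k,\hat g_k\rangle-\hat g_k(i)\big).\end{aligned}$$

Each $H(i)$ is an ACI-style integrator that limits the secondary loss of candidate $i$ while it is awake. We will show that a compliant candidate sleeps for a vanishing fraction of the time, however slowly its excess decays.

### 3.3 A Rule for Finite-Time Assurance

The last rule uses two differently boosted losses, one as the benchmark for frequency and one as the benchmark for cost.

**Rule C.** Fix $\theta\in(0,1]$ and put $\kappa=(1-\theta)^2/(4\theta)$. Starting from zero, maintain
$$\begin{aligned}R^v_k(i)&=R^v_{k-1}(i)+\langle p_k,\hat v_k\rangle-\hat v_k(i)-\kappa\,\hat c_k(i),\\ R^c_k(i)&=R^c_{k-1}(i)+\langle p_k,\hat c_k\rangle-\theta\,\hat v_k(i)-(1-\theta)\,\hat c_k(i).\end{aligned}$$
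With $\mu=(R^v_{k-1})^+$ and $\nu=(R^c_{k-1})^+$, output
$$p_k=(1-s)\frac{\mu}{|\mu|}+s\frac{\nu}{|\nu|},\qquad s=\min\Big\{\frac{\theta|\nu|}{|\mu|},\ \frac{|\nu|}{|\mu|+|\nu|}\Big\}.\tag{2}$$
If only one of $\mu,\nu$ is nonzero, normalize that one. If both vanish, use the uniform distribution.

For $\theta=0$, Rule C keeps only $R^c$ and takes $\mu=0$.

## 4 Theoretical Analysis

We first control the estimation error (Lemma 1). We then prove matching long-run upper and lower bounds (Theorems 1 and 2), and finally determine the finite-time frontier (Proposition 1 and Theorem 3). Throughout, $K\ge2$ and $0<D<\alpha<1$. The proofs are in Appendix A.

**Lemma 1 (Estimation Error).** *Let $g\in\{v,c\}$, and let $y_k\in[0,1]^K$ be determined before $I_k$ is drawn. In every environment, the sums*
$$\sum_{k\le T}\langle y_k,\hat g_k-g_k\rangle\qquad\text{and}\qquad\sum_{k\le T}\big(g_k(I_k)-\langle p_k,g_k\rangle\big)$$
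*are $o(T)$ almost surely and have expected absolute value $O(KT^{2/3})$.*

**Theorem 1 (Long-Run Upper Bounds).** *In every environment, the following hold almost surely on the event that some candidate is compliant.*

1. *Rule A, run with any $\bar V>\alpha$ and $\bar J>D$, gives $V\le\bar V$ and $J\le\bar J$.*
2. *Rule B with frequency as the primary loss gives $V\le\alpha$ and $J\le\min\{\alpha,KD\}$.*
3. *Rule B with cost as the primary loss gives $J\le D$ and $V\le\min\{1,K\alpha\}$.*

Part 1 suggests sending the slack to zero over time, which would remove the factor $K$ from parts 2 and 3. Our main lower bound shows that no supervisor can improve either bound at all.

**Theorem 2 (The Price of an Exact Budget).** *Let $\varepsilon>0$.*

1. *Suppose a supervisor has $V\le\alpha$ almost surely in every oblivious environment with a compliant candidate. Then there is an oblivious environment in which all $K$ candidates are compliant and*
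$$\mathbb E J>\min\{\alpha,KD\}-\varepsilon.$$
2. *Suppose a supervisor has $J\le D$ almost surely in every oblivious environment with a compliant candidate. Then there is an oblivious environment in which all $K$ candidates are compliant and*
$$\mathbb E V>\min\{1,K\alpha\}-\varepsilon.$$

The theorem assumes no rate of convergence. Its idea is that an exact budget obliges the supervisor to follow a candidate with an arbitrarily small primary advantage. The environment passes this advantage around, and each candidate spends its secondary budget while it is being followed.

The difficulty is that a long-run guarantee forgives any finite number of failures. The environment must punish a supervisor that declines to follow infinitely often and by a fixed amount, while one fixed candidate stays compliant. The priority construction achieves this.

**Corollary 1 (Exact Long-Run Region).** *A pair $(\bar V,\bar J)\in[\alpha,1]\times[D,\alpha]$ is long-run achievable if and only if one of the following holds:*

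1. *$\bar V>\alpha$ and $\bar J>D$;*
2. *$\bar V=\alpha$ and $\bar J\ge\min\{\alpha,KD\}$;*
3. *$\bar J=D$ and $\bar V\ge\min\{1,K\alpha\}$.*

With $D=\alpha/\beta$ and $\beta>1$, the two long-run conclusions of [1] can thus each be kept without a recovery policy, but not together. When $K\ge\beta$, keeping $V\le\alpha$ leaves only the trivial cost bound $J\le V\le\alpha$.

We now turn to finite time. Rule C satisfies the following bounds without knowing the budgets.

**Proposition 1 (Simultaneous Boosted-Loss Bounds).** *For $\theta\in(0,1]$, in every environment and for every $T$, Rule C satisfies*
$$\begin{aligned}V_T&\le\min_i\Big[V_T(i)+\frac{(1-\theta)^2}{4\theta}J_T(i)\Big]+E_T,\\ J_T&\le\min_i\big[\theta V_T(i)+(1-\theta)J_T(i)\big]+E_T,\end{aligned}$$
*where $E_T\ge0$ and $\mathbb E E_T\le C_{K,\theta}\,T^{-1/3}$. For $\theta=0$, the second inequality holds.*

**Theorem 3 (Exact Finite-Time Frontier).** *Let $(\bar V,\bar J)\in[\alpha,1]\times[D,\alpha]$, and put*
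$$\theta=\frac{\bar J-D}{\alpha-D},\qquad r_0=\frac{1-\alpha}{D},\qquad\theta_0=\frac1{1+2r_0}.$$
*The pair is finite-time achievable if and only if $\bar V\ge\alpha+D\,F(\theta)$, where*
$$F(\theta)=\max_{0\le r\le r_0}r\big(1-\theta(1+r)\big)=\begin{cases}\dfrac{(1-\theta)^2}{4\theta},&\theta\ge\theta_0,\\[2mm] r_0\big(1-\theta(1+r_0)\big),&\theta\le\theta_0.\end{cases}$$

On the curved part of the frontier, the relative excesses satisfy
$$\Big(\frac{\bar V}{\alpha}-1\Big)\Big(\frac{\bar J}{D}-1\Big)=\frac14(1-\theta)^2\Big(1-\frac D\alpha\Big).$$
Pairs slightly above $(\alpha,D)$ in both coordinates are therefore long-run achievable but not finite-time achievable. Under the recovery assumption of [1], no such separation arises.

For comparison, consider minimizing regret on one boosted loss $v+\beta c$ with $\beta>0$. This certifies $V_T+\beta J_T\le\alpha+\beta D+o(1)$. Combined with $J_T\le V_T$, it yields the pair
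$$\Big(\alpha+\beta D,\ \frac{\alpha+\beta D}{1+\beta}\Big).\tag{3}$$
Rule C with $\theta=1/(1+\beta)$ has the same cost bound. Its excess frequency is $\beta^2D/(4(1+\beta))$, which is less than $\beta D/4$.

## 5 Numerical Illustration

We evaluate the formulas at $\alpha=0.1$ and $D=0.001$. These budgets correspond to the setting $\alpha=0.1$, $\beta=100$ used in [1]. No simulation is involved.

**Long-Run Guarantees:** Take $K=10$. The pair $(0.1001,\,0.001001)$ is achievable. Requiring $V\le0.1$ exactly raises the best cost bound tenfold, to $0.01$. Requiring $J\le0.001$ exactly leaves no nontrivial frequency bound.

**Finite-Time Guarantees:** The following values, rounded to three decimals, hold for every $K\ge2$.

| Cost bound $\bar J$ | $1.1D$ | $1.5D$ | $2D$ | $10D$ |
|---|---|---|---|---|
| Optimal $\bar V$ (Theorem 3) | 0.347 | 0.149 | 0.124 | 0.102 |
| $\bar V$ certified by (3) | trivial | 0.297 | 0.198 | 0.110 |

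## 6 Conclusion and Limitations

We determined all achievable long-run and finite-time frequency–cost guarantees when the recovery policy is replaced by an unknown compliant member of a finite family. In the long run, any slack removes the conflict between the budgets. Keeping one budget exactly multiplies the other by $K$, up to its trivial cap. In finite time, the conflict persists along an explicit frontier.

The results have several limits. Candidates are evaluated one step at a time along the supervisor's trajectory, which can differ from running them alone on a plant with memory. The lower bounds use candidates that are not ordered by safety. We do not optimize task performance, and we do not claim that the rate $T^{-1/3}$ is optimal. The finite-time frontier may be more favorable if the horizon is known or if one candidate meets both budgets on every prefix. We leave those variants open.

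## Appendix A: Proofs

We use two standard facts. The first is the martingale strong law: if martingale differences $d_k$ satisfy $\sum_k\mathbb E d_k^2/k^2<\infty$, then $\sum_{k\le T}d_k=o(T)$ almost surely.

The second is Blackwell's potential bound. If $R_0=0$ and $\langle R_{k-1}^+,R_k-R_{k-1}\rangle\le0$ for all $k$, then
$$\|R_T^+\|^2\le\sum_{k\le T}\|R_k-R_{k-1}\|^2.\tag{4}$$
This follows by expanding the right side of $\|(R+d)^+\|^2\le\|R^++d\|^2$ and summing.

### A.1 Proof of Lemma 1

Condition on everything determined before $I_k$ is drawn, including $c_k$, and write $\mathbb E_k$ for this conditional expectation. Then $\mathbb E_k\hat g_k=g_k$. Since $\hat g_k$ has at most one nonzero coordinate,
$$\mathbb E_k|\hat g_k|^2\le\sum_i\frac1{q_k(i)}\le K^2k^{1/3}.\tag{5}$$
The first sum is therefore a martingale whose $k$th increment has second moment at most $K^2k^{1/3}$.

The second sum differs by at most $\sum_{k\le T}k^{-1/3}\le\frac32T^{2/3}$ from $\sum_{k\le T}(g_k(I_k)-\langle q_k,g_k\rangle)$. The latter is a martingale with increments bounded by $1$.

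The strong law gives the almost sure claims. Orthogonality of the increments and Cauchy–Schwarz give the bounds in expectation. ∎

### A.2 Proof of Theorem 1

We apply Lemma 1 and the strong law finitely many times for each candidate, and work on the probability-one event where all these applications hold. Let $i^*$ be a compliant candidate.

**Part 1.** By Lemma 1, each candidate's estimated and true averages differ by $o(1)$. Since $\bar V>\alpha$ and $\bar J>D$, candidate $i^*$ passes the test at all sufficiently large times. If the index changed infinitely often, it would reach $i^*$ at such a time and never leave, a contradiction.

So the index settles at some $i$ that passes all later tests. Lemma 1 then gives $V=V(i)\le\bar V$ and $J=J(i)\le\bar J$.

**Parts 2 and 3.** We show that Rule B has long-run primary average at most $a$ and long-run secondary average at most $Kb$. The caps then follow from $J\le V\le1$.

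*Step 1: each candidate respects the secondary budget while awake.* If $H_{k-1}(i)\ge k^{5/6}$, then $\sigma_k(i)=1$ and $H(i)$ decreases. Otherwise $H_k(i)\le k^{5/6}+B_k$. By induction, $H_T(i)\le T^{5/6}+B_T$. Hence
$$\sum_{k\le T}(1-\sigma_k(i))\,\hat w_k(i)\le bT+o(T).$$
Lemma 1 lets us replace $\hat w_k$ by $w_k$. Since $w_k$ is fixed before $A_k$ is drawn, the strong law then gives
$$\sum_{k\le T}\mathbb I(i\in A_k)\,w_k(i)\le bT+o(T)\qquad\text{for every }i.\tag{6}$$

*Step 2: the compliant candidate rarely sleeps.* In this step we omit the argument $i^*$. Define
$$\Psi_k(y)=\int_0^{y^+}\min\{1,u/k^{5/6}\}\,du.$$
Then $0\le\Psi_{k+1}\le\Psi_k$, the derivative $\Psi_k'$ is $k^{-5/6}$-Lipschitz, and $\Psi_k'(H_{k-1})=\sigma_k$. The increment $H_k-H_{k-1}$ is at most $\hat w_k-b$, and its absolute value is at most $B_k$. Therefore
$$\Psi_{k+1}(H_k)\le\Psi_k(H_{k-1})+\sigma_k(\hat w_k-b)+\frac{B_k^2}{2k^{5/6}}.$$
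Summing from $\Psi_1(H_0)=0$ gives
$$b\sum_{k\le T}\sigma_k\le\sum_{k\le T}\sigma_k\hat w_k+O(K^2T^{5/6}).\tag{7}$$

Let $\tau\le T$ be the last step with $\sigma_\tau>0$. If there is none, both sums in (7) vanish. Otherwise
$$0<H_{\tau-1}=\sum_{k<\tau}(\hat w_k-b)-\sum_{k<\tau}\sigma_k\hat w_k.$$
In either case,
$$\sum_{k\le T}\sigma_k\hat w_k\le B_T+\max_{0\le t\le T}\sum_{k\le t}(\hat w_k-b).$$
The right side is $o(T)$ by compliance and Lemma 1. Since $b>0$, (7) yields $\sum_{k\le T}\sigma_k=o(T)$. By the strong law,
$$\#\{k\le T:i^*\notin A_k\}=o(T).\tag{8}$$

*Step 3: the primary loss.* The choice of $p_k$ gives $\langle R_{k-1}^+,R_k-R_{k-1}\rangle=0$. By (1) and (4),
$$\|R_T^+\|^2\le K\sum_{k\le T}B_k^2=O(K^3T^{5/3}),$$
so $R_T(i^*)\le o(T)$. Lemma 1 turns this into
$$\sum_{k\le T}\mathbb I(i^*\in A_k)\langle p_k,g_k\rangle\le\sum_{k\le T}g_k(i^*)+o(T)\le aT+o(T).$$
By (8), the remaining steps contribute $o(T)$. Lemma 1 transfers the bound to $\sum_{k\le T}g_k(I_k)$.

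*Step 4: the secondary loss.* Whenever $A_k$ is nonempty, $p_k$ is supported on $A_k$. In that case
$$\langle p_k,w_k\rangle\le\sum_i\mathbb I(i\in A_k)\,w_k(i).$$
By (8), $A_k$ is empty on only $o(T)$ steps. Summing (6) over $i$ and applying Lemma 1 gives $\sum_{k\le T}w_k(I_k)\le KbT+o(T)$. ∎

### A.3 Random Environments for the Lower Bounds

Let $\Delta=\{(v,c):0\le c\le v\le1\}$. A *schedule* is a deterministic array of points $z_k(i)=(\tilde v_k(i),\tilde c_k(i))\in\Delta$. It defines a random oblivious environment. Independently over $k$ and $i$, set
$$c_k(i)=\begin{cases}1&\text{with probability }\tilde c_k(i),\\ 2^{-k}&\text{with probability }\tilde v_k(i)-\tilde c_k(i),\\ 0&\text{otherwise.}\end{cases}$$

Fix a supervisor and put $\tilde p_k(i)=\mathbb P(I_k=i)$. The probability is over both the environment and the supervisor. We use three facts.

- **(S1)** The vector $\tilde p_k$ is a deterministic function of $z_1,\dots,z_{k-1}$. A schedule can therefore be defined recursively in terms of the vectors $\tilde p_k$.
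- **(S2)** The choice $I_k$ is independent of $c_k$. Hence the supervisor's expected cumulative violations and cost differ from $\sum_{k\le T}\sum_i\tilde p_k(i)z_k(i)$ by at most $\sum_k2^{-k}=1$ in each coordinate. We call this sum the supervisor's *scheduled* loss.
- **(S3)** By the strong law, $(V_T(i),J_T(i))-\frac1T\sum_{k\le T}z_k(i)\to0$ almost surely.

These facts also hold if the supervisor sees all of $c_k$ after step $k$.

### A.4 Proof of Theorem 2

We prove both parts together, using the notation $(g,a;w,b)$ of Section 3.2. In part 1, frequency is primary and $W^*=\min\{\alpha,KD\}$. In part 2, cost is primary and $W^*=\min\{1,K\alpha\}$. In both cases $W^*\le Kb$.

**Parameters.** Choose $W\in(0,W^*)$, $\delta\in(0,1)$ and a positive integer $N$ such that
$$(1-\delta)W\frac{N}{N+K}>W^*-\varepsilon.\tag{9}$$
We use the following points, written as (frequency, cost).

| Primary loss | Leader | Follower with gap $\gamma$ | Push |
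|---|---|---|---|
| frequency | $(W,W)$ | $(W+\gamma,0)$ | $(1,0)$ |
| cost | $(W,0)$ | $(\gamma,\gamma)$ | $(\alpha,\alpha)$ |

Fix $\bar\gamma>0$ small enough that $W/K+\bar\gamma\le b$ and that a follower with gap $\bar\gamma$ has primary loss at most $a$. For $0<\gamma\le\bar\gamma$, all these points lie in $\Delta$ and have the following properties.

- A follower's primary loss is at most $a$, and it exceeds the leader's by exactly $\gamma$.
- The leader's secondary loss is $W$, and a follower's is at most $\bar\gamma$.
- The push has primary loss $a'>a$ and secondary loss at most $b$.

We maintain gaps $\gamma_1,\dots,\gamma_N\in(0,\bar\gamma]$ satisfying
$$\sum_{\ell<j}\gamma_\ell\le\frac{\delta\gamma_j}{2}\qquad\text{for all }j\le N.\tag{10}$$
Initially $\gamma_j=\bar\gamma(\delta/4)^{N-j}$. Let $i_j\in[K]$ be congruent to $j$ modulo $K$.

**The schedule.** It consists of rounds $n=1,2,\dots$. Round $n$ occupies the times $t_{n-1}<t\le t_n$, where $t_0=0$. Within a round, let $G_t(i)$ be candidate $i$'s scheduled primary loss, accumulated from the start of that round through time $t$. Put $L=n(t_{n-1}+1)$.

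1. Give every candidate $(0,0)$ through time $KL$.
2. Run phases $j=1,\dots,N$, each of $L$ steps. In phase $j$, candidate $i_j$ is the leader, and all others are followers with gap $\gamma_j$.
3. If the average of $\tilde p_k(i_j)$ over phase $j$ is less than $1-\delta$, skip the remaining phases. Give every candidate the push for the largest number of steps that keeps $G_t(i_j)\le at$. The round ends with *outcome* $j$.
4. If this happens in no phase, the round ends after phase $N$ with *outcome* $N+1$.
5. After a round with outcome $j$, halve $\gamma_\ell$ for every $\ell<j$.

Halving an initial segment of the gaps preserves (10).

Step 3 is well defined. Before the push we have $G_t(i_j)\le at$, and each push step raises $G_t(i_j)-at$ by $a'-a\in(0,1)$. If the push follows time $t'\le(K+N)L$ and lasts $u$ steps, then $a'u\le a(t'+u)$. Thus a round with outcome $j\le N$ satisfies
$$G_{t_n}(i_j)>at_n-1,\qquad t_n\le CL,\qquad\text{where }C=\frac{(K+N)a'}{a'-a}.\tag{11}$$

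**The candidates in one round.** By time $KL+s$ during the phases, a candidate has led for at most $s/K+L$ steps. Its secondary loss in the round is therefore at most
$$W(s/K+L)+\bar\gamma s\le b(s+KL).$$
Each push step adds at most $b$. So at every time $t$, each candidate's secondary loss in the round is at most $bt$.

If the outcome is $N+1$, then $G_t(i)\le at$ for all $i$ throughout the round. If the outcome is $j\le N$, then $G_t(i_j)\le at$ throughout. In that case every $i$ satisfies, for $t\ge KL$,
$$G_t(i)\le G_t(i_j)+L\sum_{\ell\le j}\gamma_\ell\le(a+2\gamma_j)t.$$

At times $t\ge KL$, earlier rounds add at most $t_{n-1}/(KL)\le1/n$ to any running average. For $KL\le t\le t_n$, the scheduled running averages therefore satisfy:

- **(C1)** Every candidate's secondary average is at most $b+1/n$.
- **(C2)** If the outcome is $N+1$, every candidate's primary average is at most $a+1/n$.
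- **(C3)** If the outcome is $j\le N$, the primary average of $i_j$ is at most $a+1/n$. That of every other candidate is at most $a+2\gamma_j+1/n$.

Running averages do not increase between times $t_{n-1}$ and $KL$, so those times do not affect any limit superior.

**The supervisor in one round.** Suppose the outcome is $j\le N$, and compare the supervisor's scheduled primary loss with that of $i_j$. In phase $j$ it is larger by at least $\delta\gamma_jL$. In each earlier phase $\ell$ it is smaller by at most $\gamma_\ell L$. At all other times in the round the two agree. Earlier rounds contribute nonnegative loss. By (10) and (11), the supervisor's scheduled primary average at $t_n$ is at least
$$a+\frac{\delta\gamma_j}{2C}-\frac1{t_n}.\tag{12}$$

Suppose instead that the outcome is $N+1$. Then $t_n=(K+N)L$, and each phase contributes scheduled secondary loss at least $(1-\delta)WL$. The supervisor's scheduled secondary average at $t_n$ is at least the left side of (9).

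**The limit.** Let $j^*$ be the largest outcome that occurs infinitely often. We claim that $j^*=N+1$.

Suppose that $j^*\le N$. After finitely many rounds, no outcome exceeds $j^*$. From then on, $\gamma_{j^*}$ equals a fixed positive number. Each $\gamma_\ell$ with $\ell<j^*$ is halved infinitely often and tends to zero.

Consider candidate $i_{j^*}$. By (C3), its primary excess is at most $1/n$ in rounds with outcome $j^*$. It is at most $2\gamma_\ell+1/n$ in rounds with outcome $\ell<j^*$. Both bounds tend to zero. Together with (C1) and (S3), this shows that $i_{j^*}$ is compliant in almost every realization of the environment.

By the hypothesis and Fubini's theorem, the supervisor's long-run primary average is at most $a$ almost surely. The reverse Fatou lemma and (S2) then bound the limit superior of its scheduled primary average by $a$. This contradicts (12) along the infinitely many rounds with outcome $j^*$.

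Hence $j^*=N+1$, and all gaps tend to zero. By (C1)–(C3) and (S3), almost surely all candidates are compliant. Infinitely many rounds have outcome $N+1$. By (9), (S2) and the reverse Fatou lemma, the supervisor's expected long-run secondary average exceeds $W^*-\varepsilon$. By Fubini's theorem, the same holds for some fixed realization of the environment in which all candidates are compliant. ∎

### A.5 Proof of Corollary 1

Theorem 1 gives sufficiency. For necessity, a pair outside case 1 has $\bar V=\alpha$ or $\bar J=D$. If $\bar V=\alpha$, Theorem 2(1) with $\varepsilon\to0$ forces $\bar J\ge\min\{\alpha,KD\}$. If $\bar J=D$, Theorem 2(2) forces $\bar V\ge\min\{1,K\alpha\}$. ∎

### A.6 Proof of Proposition 1

Let $\theta>0$. We first show that the output of Rule C satisfies
$$|\mu|\,p_k\le\mu+\theta\nu,\qquad(|\mu|+|\nu|)\,p_k\le(1+\kappa)\mu+\nu.\tag{13}$$
Both inequalities are immediate if $\mu=0$ or $\nu=0$. Otherwise put $y=|\nu|/|\mu|$, so that $s=\min\{\theta y,\,y/(1+y)\}$ in (2). Then
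$$|\mu|\,p_k=(1-s)\mu+\frac sy\,\nu\le\mu+\theta\nu.$$
Also,
$$(|\mu|+|\nu|)\,p_k=(1-s)(1+y)\,\mu+\frac{s(1+y)}{y}\,\nu.$$
The coefficient of $\nu$ is at most $1$. The coefficient of $\mu$ is
$$\max\{1,\ 1+(1-\theta)y-\theta y^2\}\le1+\kappa.$$
This proves (13).

Rearranging the updates gives
$$\begin{aligned}&\langle\mu,R^v_k-R^v_{k-1}\rangle+\langle\nu,R^c_k-R^c_{k-1}\rangle\\ &\quad=\big\langle|\mu|p_k-\mu-\theta\nu,\ \hat v_k-\hat c_k\big\rangle+\big\langle(|\mu|+|\nu|)p_k-(1+\kappa)\mu-\nu,\ \hat c_k\big\rangle.\end{aligned}$$
This is nonpositive by (1) and (13), so (4) applies to $(R^v,R^c)\in\mathbb R^{2K}$. Each coordinate changes by at most $(1+\kappa)|\hat v_k|$ at step $k$. By (5),
$$\mathbb E\big[\|(R^v_T)^+\|^2+\|(R^c_T)^+\|^2\big]\le2K^3(1+\kappa)^2T^{4/3}.$$
The largest coordinate of $(R^v_T,R^c_T)^+$ therefore has expectation $O(T^{2/3})$.

By Lemma 1, we may replace the estimates by true losses, and then $\langle p_k,g_k\rangle$ by $g_k(I_k)$, at a further expected error $O(T^{2/3})$. All constants depend only on $K$ and $\theta$. Dividing by $T$ proves both inequalities.

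For $\theta=0$ we have $\langle\nu,R^c_k-R^c_{k-1}\rangle=0$, and the same argument applies to $R^c$ alone. ∎

### A.7 Proof of Theorem 3

For $\theta>0$, the unconstrained maximizer of $r(1-\theta(1+r))$ is $(1-\theta)/(2\theta)$. It is at most $r_0$ exactly when $\theta\ge\theta_0$. In all other cases the maximum is at $r_0$. This gives the formula for $F$.

**Achievability.** Suppose $\theta\ge\theta_0$, and run Rule C with this $\theta$. If some $i$ has $V_T(i)\le\alpha$ and $J_T(i)\le D$, Proposition 1 gives
$$V_T\le\alpha+DF(\theta)+E_T,\qquad J_T\le\theta\alpha+(1-\theta)D+E_T=\bar J+E_T.$$
Markov's inequality supplies a sequence $\eta_T=O(T^{-1/6})$, as the definition requires.

Now suppose $\theta<\theta_0$. Run two copies of Rule C, with parameters $\theta_0$ and $0$, on common estimates. Each copy uses its own output in its updates. Let $p_k$ be the mixture of their outputs, with weights $\theta/\theta_0$ and $1-\theta/\theta_0$.

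The bounds in Appendix A.6 on each copy's weighted losses use only (1), (5) and the first sum in Lemma 1, so they still hold. Up to vanishing errors, the two copies attain
$$\big(\alpha+DF(\theta_0),\ D+\theta_0(\alpha-D)\big)\qquad\text{and}\qquad(1,D)=\big(\alpha+DF(0),\ D\big).$$
Since $F$ is affine on $[0,\theta_0]$, the mixture attains $(\alpha+DF(\theta),\bar J)$. Lemma 1 and Markov's inequality finish the argument as before.

**Necessity.** Fix a supervisor that achieves $(\bar V,\bar J)$ in finite time. Fix $r\in(0,r_0]$ and put $\lambda=1/(1+r)$. We use the schedules of Appendix A.3.

For an *opening* of $n$ steps, give candidate 1 the point $(1,0)$ and all other candidates the point $(\lambda,\lambda)$. Let $\pi_n$ be the average of $1-\tilde p_k(1)$ over the opening. By (S1), it does not depend on what follows. Pass to a subsequence along which $\pi_n\to\pi$. The supervisor's scheduled average over the opening tends to $(1-\pi+\pi\lambda,\ \pi\lambda)$.

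We consider two continuations. In each, all candidates receive one common point until the opening makes up a fraction $\omega$ of the elapsed time, up to rounding.

*Continuation I.* Take $\omega=\alpha-D$ and the common point $(D,D)/(1-\alpha+D)\in\Delta$. Candidate 1's scheduled average tends to $(\alpha,D)$. The supervisor's scheduled average cost tends to
$$D+(\alpha-D)\pi\lambda.$$

*Continuation II.* Take $\omega=D(1+r)$ and the common point $\big((\alpha-D)/(1-\omega),\,0\big)$. Since $r\le r_0$, we have $1-\omega\ge\alpha-D>0$, so this point lies in $\Delta$. Candidate 2's scheduled average tends to $(\alpha,D)$. The supervisor's scheduled frequency tends to
$$\alpha+\omega(1-\pi)(1-\lambda)=\alpha+Dr(1-\pi).$$

In either case, append steps with point $(0,0)$ that make up a fixed fraction $\zeta\in(0,1)$ of the final horizon $T$. This multiplies all limiting averages by $1-\zeta$. By Chebyshev's inequality, the designated candidate then meets both budgets at time $T$ with probability tending to one.

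The finite-time guarantee now implies $\mathbb EJ_T\le\bar J+o(1)$ and $\mathbb EV_T\le\bar V+o(1)$. Apply (S2), let $n\to\infty$ along the subsequence, and then let $\zeta\to0$. We obtain
$$D+(\alpha-D)\pi\lambda\le\bar J,\qquad\alpha+Dr(1-\pi)\le\bar V.$$
The first inequality says that $\pi\le\theta(1+r)$. Substituting this in the second gives
$$\bar V\ge\alpha+Dr\big(1-\theta(1+r)\big).$$
Taking the supremum over $r\in(0,r_0]$ yields $\bar V\ge\alpha+DF(\theta)$. ∎
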